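# On the Non-Identifiable Cases of the Post-Nonlinear Causal Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Hyvärinen (2009) showed that a smooth post-nonlinear (PNL) causal model for two variables can be reversed in only five situations. Their proof, published as an outline, passes through a bilinear functional equation, several overdetermined systems of differential equations, and phase portraits. We give a short, complete proof that needs none of these. The key observation is that the log-density and the logarithm of the absolute value of its mixed derivative satisfy the same functional equation. Comparing the two solutions gives one elementary differential equation for the noise density. This determines the joint density in closed form, and the five situations are read off from its coefficients. The original assumption on the zeros of the derivatives can be weakened to dependence of the two variables.

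## 1 INTRODUCTION

Conditional independence cannot orient the edge between two variables, but restrictions on the generating mechanism often can. Examples are linear models with non-Gaussian noise (Shimizu et al., 2006) and nonlinear models with additive noise (Hoyer et al., 2009). The PNL model contains both. It writes the effect as

$$x_2=f_2(f_1(x_1)+e_2),\tag{1}$$

with $f_2$ invertible and the noise $e_2$ independent of the cause $x_1$. To use it for causal discovery, one must know when the same distribution also admits such a model in the opposite direction.

The answer is the main theorem, Theorem 8, of Zhang and Hyvärinen (2009). Extending a computation of Hoyer et al. (2009), they derive a third-order equation in three unknown functions and regard it as a four-term bilinear functional equation. After treating degenerate cases, they quote its three families of solutions from a handbook. Each family is an overdetermined differential system, which they solve explicitly or study by phase portraits. The details are omitted because of their length. Later accounts rely on their result (Peters et al., 2014; Prakash et al., 2026; Ni, 2026), and we know of no other proof.

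We replace this analysis by one observation. The mixed derivative of our basic equation is an equality between two products. Taking logarithms returns an equation of the original shape, so the same differentiation can be applied again. Dividing one result by the other cancels both unknown mechanisms and separates the variables. The only tools needed are calculus and linear differential equations with constant coefficients.

Several ingredients are older. The reduction to additive noise and the first mixed derivative come from Zhang and Hyvärinen (2009) and Hoyer et al. (2009). The comparison of two solutions was suggested by web geometry: it is an elementary instance of Bol's bound that a planar four-web has rank at most three (see Pereira & Pirio, 2015). The study of densities whose conditionals form location or scale families goes back to Narumi (1923); Lajkó and Mészáros (2009) treat the scale version with prescribed scale functions. In exponential coordinates, the non-Gaussian densities we obtain belong to the known families with gamma or second-kind beta conditionals, and our way of recovering a joint density from its two sets of conditionals is standard in that literature (Arnold et al., 1999). No result of these works is assumed in our proofs.

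## 2 IDENTIFIABILITY

Suppose that, along with (1), we have

$$x_1=g_2(g_1(x_2)+e_1),\tag{2}$$

with $g_2$ invertible and $e_1$ independent of $x_2$.

**Notation.** Put

$$t=g_2^{-1}(x_1),\qquad z=f_2^{-1}(x_2),\qquad h=f_1\circ g_2,\qquad k=g_1\circ f_2 .$$

Our $t,z,k$ are the $t_1,z_2,h_1$ of Zhang and Hyvärinen. Writing $u=e_2$ and $v=e_1$, the two models become

$$u=z-h(t)\ \text{ is independent of } t,\qquad v=t-k(z)\ \text{ is independent of } z.\tag{3}$$

We use the same letters for random variables and their values. Let $p$ be the joint density of $(t,z)$. As in the original statement, a "linear" function may have an intercept. We assume the following.

**A1.** Both (1) and (2) hold, and $x_1$ and $x_2$ are dependent.

**A2.** The functions $h,k$ and the densities $p_t,p_u$ are three times differentiable on $\mathbb R$, and $p_u>0$ everywhere.[^1]

These follow from the hypotheses of the original theorem. Those include the smoothness and positivity in A2, and they allow $(\log p_u)''h'$ to vanish only at discrete points. Then $h$ is non-constant on an interval where $p_t>0$, so the conditional law of $z$ varies with $t$ and the variables are dependent. Note that A1 forces both $h$ and $k$ to be non-constant.

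[^1]: Taking $t$ to range over all of $\mathbb R$ loses nothing. If $t$ were bounded below, say, positivity of $p_u$ would make its conditional essential infimum given $z$ a finite constant. By (3) this infimum is $k(z)$ plus a constant, so $k$ would be constant.

The first lemma puts the two directions on an equal footing.

**Lemma 1** *Under A1 and A2, the variables $t,u,z,v$ have positive densities whose logarithms, denoted $a,b,c,d$ respectively, are three times differentiable. For all $(t,z)\in\mathbb R^2$, with $u,v$ given by (3),*

$$L(t,z):=\log p(t,z)=a(t)+b(u)=c(z)+d(v),\tag{4}$$

$$a'(t)-h'(t)\,b'(u)=d'(v),\tag{5}$$

$$h'(t)\,b''(u)=k'(z)\,d''(v).\tag{6}$$

All proofs are in the Appendix. The classification is stated in the following terms, which are due to Zhang and Hyvärinen.

**Definition 2** *A density $f(s)$ on $\mathbb R$ is called*

- *log-mix-lin-exp if $\log f=c_1e^{c_2s}+c_3s+c_4$ (integrability forces $c_1<0$ and $c_2c_3>0$);*
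- *a generalized mixture of two exponentials if $\log f=c_1s+c_2\log(c_3+c_4e^{c_5s})+c_6$;*
- *one-sided asymptotically exponential if $(\log f)'$ has a finite non-zero limit at one end of $\mathbb R$, and two-sided asymptotically exponential if it has such a limit at each end.*

The next lemma is the heart of the argument.

**Lemma 3** *Under A1 and A2, there are real constants $\kappa,\ell,m$ and positive constants $b_0,d_0$ such that, on all of $\mathbb R$,*

$$b''(u)=-b_0\,e^{\kappa b(u)+mu},\qquad d''(v)=-d_0\,e^{\kappa d(v)+\ell v}.\tag{7}$$

Solving (7) gives the joint density. For constants $\lambda,\mu\ne0$ and $q_{ij}\ge0$, write

$$X=e^{\lambda t},\qquad Y=e^{\mu z},\qquad U=e^{\mu u},$$

$$R=q_{00}+q_{10}X,\qquad S=q_{01}+q_{11}X,\qquad Q=R+SY,\qquad \Delta=q_{00}q_{11}-q_{01}q_{10}.$$

**Lemma 4** *Under A1 and A2, either $p$ is a correlated Gaussian density, or it has one of the forms*

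$$p\propto X^\alpha Y^\beta e^{-Q},\qquad q_{11}>0,\tag{8}$$

$$p\propto X^\alpha Y^\beta Q^{-\gamma},\qquad \gamma>0,\ \Delta\neq0.\tag{9}$$

*After moving an additive constant between $h$ and $u$, we have in these two cases, respectively,*

$$h=-\mu^{-1}\log S,\qquad p_t\propto X^\alpha e^{-R}S^{-\beta},\qquad p_u\propto U^\beta e^{-U},\tag{10}$$

$$h=\mu^{-1}\log (R/S),\qquad p_t\propto X^\alpha R^{\beta-\gamma}S^{-\beta},\qquad p_u\propto U^\beta(1+U)^{-\gamma}.\tag{11}$$

*Exchanging the roles of $t$ and $z$ gives $k$, $p_z$ and $p_v$. Conversely, every probability density of one of these three kinds satisfies A1 and A2 with $(x_1,x_2)=(t,z)$.*

Inspecting (10) and (11) yields the theorem.

**Theorem 5** (Zhang & Hyvärinen, 2009, Theorem 8) *Under A1 and A2, one of the five situations in Table 1 holds.*

Table 1: The five non-identifiable situations. We call a function *flattening* if it is strictly monotonic and its derivative tends to $0$ at $+\infty$ or at $-\infty$. The last column is added here.

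| | $p_u$ | $p_t$ | Mechanisms | Joint density |
|---|---|---|---|---|
| I | Gaussian | Gaussian | $h$ and $k$ linear | Gaussian |
| II | log-mix-lin-exp | log-mix-lin-exp | $h$ linear, $k$ flattening | (8), $q_{01}=0<q_{10}$ |
| III | log-mix-lin-exp | one-sided asymptotically exponential, not log-mix-lin-exp | $h$ flattening | (8), $q_{01},q_{10}>0$ |
| IV | log-mix-lin-exp | generalized mixture of two exponentials | $h$ flattening | (8), $q_{10}=0<q_{01}$ |
| V | generalized mixture of two exponentials | two-sided asymptotically exponential | $h$ flattening | (9) |

The table contains only three kinds of noise, and $h$ is injective in every row. We therefore also recover the two criteria in Corollaries 9 and 10 of the original paper.

**Corollary 6** *Let $x_1,x_2$ be dependent and satisfy (1). No reverse model (2) satisfying A2 exists if $f_1$ is not injective on the range of $x_1$, or if $p_u$ belongs to none of the three noise families in Table 1.*

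## 3 EXAMPLES

By the converse in Lemma 4, any integrable choice of the constants gives a reversible model. The choices below show that the four non-Gaussian situations all occur.

### 3.1 ON SITUATIONS II–IV IN TABLE 1

Take $X=e^t$ and $Y=e^z$. The density $p\propto X^2Ye^{-X-XY}$ is in Situation II, with $h(t)=-t$ and $k(z)=-\log(1+e^z)$. Exchanging $t$ and $z$ gives Situation IV. In general, these two rows describe the same distributions read in opposite directions.

The density $p\propto XYe^{-X-Y-XY}$ is in Situation III, with $h(s)=k(s)=-\log(1+e^s)$. Here $e^t$ has a Kummer law and $e^u$ a gamma law, and reversibility is the independence property found by Hamza and Vallois (2016).

### 3.2 ON SITUATION V IN TABLE 1

Zhang and Hyvärinen illustrated this situation numerically, remarking that $h$ and $\log p_t$ generally have no elementary expression. Formula (11) shows that they always have one. For instance, with $X=e^{-t}$ and $Y=e^{-z}$, the bivariate logistic density $p=2XY(1+X+Y)^{-3}$ of Gumbel (1961) is reversible, with $h(s)=k(s)=-\log(1+e^{-s})$.

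## 4 CONCLUSION

The classification of reversible PNL models follows from applying one mixed derivative twice, with a logarithm in between. This leads to the noise equation (7), and from there to three explicit families of joint densities. Since every density in these families is reversible, they give a necessary and sufficient description of non-identifiability under A2.

## APPENDIX: PROOFS

We repeatedly use the following fact.

$(*)$ *The logarithm of a positive probability density on $\mathbb R$ is not convex. In particular, it is not linear.*

Indeed, a convex function lies above a linear one, whose exponential is not integrable.

**Proof of Lemma 1:** We have $p(t,z)=p_t(t)\,p_u(z-h(t))$. Hence $(z,v)$ has the continuous density

$$F(z,v)=p_t(v+k(z))\;p_u\big(z-h(v+k(z))\big).$$

Independence of $z$ and $v$ gives $F(z,v)F(z',v')=F(z,v')F(z',v)$ almost everywhere, and so everywhere. Fixing $(z',v')$ with $F(z',v')>0$ and normalizing, we obtain $F(z,v)=p_z(z)p_v(v)$ everywhere, with both densities three times differentiable.

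Since $p_u>0$, no function $F(z,\cdot)$ vanishes identically. Thus $p_z>0$, and

$$\{p_t>0\}=\{p_v>0\}+k(z)\qquad\text{for every } z.$$

The non-empty set $\{p_t>0\}$ is therefore invariant under translation by each difference $k(z)-k(z')$. As $k$ is continuous and non-constant, these differences fill an interval around $0$. So $p_t>0$ everywhere, and then also $p_v>0$.

Taking logarithms gives (4). Differentiating (4) in $t$ gives (5), and differentiating (5) in $z$ gives (6). ∎

From here on the hypotheses are symmetric under $(t,u,h,a,b)\leftrightarrow(z,v,k,c,d)$.

**Proof of Lemma 3:** Put $B=\log|b''|$ and $D=\log|d''|$ where these are defined. Call a point $(t,z)$ *good* if the two sides of (6) are non-zero and $h'(t)k'(z)\neq1$.

*Step 1: Near a good point, $B''(u)/b''(u)$ and $D''(v)/d''(v)$ exist and equal the same constant.*

The map $(t,z)\mapsto(u,v)$ has Jacobian determinant $h'k'-1\ne0$. So $(u,v)$ are $C^2$ coordinates near the point, and we let them range over a small rectangle. Taking logarithms of absolute values in (6) gives

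$$\log|h'(t)|+B(u)=\log|k'(z)|+D(v).\tag{12}$$

The difference $\log|k'(z)|-\log|h'(t)|$ is twice differentiable as a function of $(u,v)$. Holding $v$ or $u$ fixed shows that $B$ and $D$ are twice differentiable.

Now (12) has the same shape as (4). Differentiating it in $t$ and then in $z$ gives $h'(t)B''(u)=k'(z)D''(v)$. Dividing by (6), we get

$$\frac{B''(u)}{b''(u)}=\frac{D''(v)}{d''(v)} .$$

Since $u$ and $v$ vary independently, both sides are constant.

*Step 2: If $b''(u_0)\ne0$, the curve $z=h(t)+u_0$ contains a good point.*

Suppose it does not. Then the continuous function $j(t)=h'(t)\,k'(h(t)+u_0)$ equals $1$ where $h'\neq0$ and equals $0$ elsewhere. As $h$ is non-constant, $j\equiv1$. Along the curve $dv/dt=1-j=0$, so $v$ has a constant value $v_0$. Multiplying (6) by $h'(t)$ gives

$$h'(t)^2\,b''(u_0)=d''(v_0)\qquad\text{for all } t,$$

so the continuous function $h'$ is constant. By (5), $a'(t)=h'(t)b'(u_0)+d'(v_0)$ is constant too. This contradicts $(*)$.

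*Step 3: Integration.*

By $(*)$, the open set $\{b''\ne0\}$ is non-empty. Let $J$ be one of its components. By Steps 1 and 2, $B''/b''$ is locally constant on $J$, hence equal to a constant $\kappa$. Integrating $B''=\kappa b''$ twice gives

$$|b''(u)|=b_0\,e^{\kappa b(u)+mu}\quad\text{on } J,\qquad b_0>0 .$$

At a finite endpoint of $J$ the left side would tend to $0$ and the right side would not. So $J=\mathbb R$, and $b''<0$ by $(*)$. The equation for $d$ follows by symmetry. Step 1, applied at any good point, shows that it has the same $\kappa$. ∎

**Proof of Lemma 4:** By (4), we have $L_{zz}=b''(u)$, $L_{tt}=d''(v)$ and $L_{tz}=-h'(t)b''(u)$.

*Case $\kappa=0$.* Substitute (7) into (6) and divide by $-e^{\ell t+mz}$:

$$b_0\,h'(t)\,e^{-mh(t)-\ell t}=d_0\,k'(z)\,e^{-\ell k(z)-mz}.$$

Both sides equal a constant $K$, which is non-zero because $h$ is non-constant. It follows that $L_{tz}=Ke^{\ell t+mz}$.

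If $\ell=m=0$, the Hessian of $L$ is constant, so $p$ is a correlated Gaussian density. If $\ell=0\neq m$, the positive function $e^{-mh}$ has the non-zero constant derivative $-mK/b_0$ on $\mathbb R$, which is impossible. The case $m=0\ne\ell$ is symmetric.

Otherwise take $\lambda=\ell$ and $\mu=m$. Integrating $L_{tz}$ gives

$$L=-q_{11}XY+\varphi(t)+\psi(z),\qquad q_{11}\ne0 .$$

For fixed $z$, the derivative $L_{tt}=-d_0e^{-\lambda k(z)}X$ is a constant multiple of $X$, and hence so is $\varphi''$. Likewise $\psi''$ is a constant multiple of $Y$. Thus $L=\alpha\lambda t+\beta\mu z-Q+\text{const}$, with real coefficients $q_{ij}$ and $q_{00}=0$. Both

$$L_{tt}=-\lambda^2X(q_{10}+q_{11}Y)\qquad\text{and}\qquad L_{zz}=-\mu^2Y(q_{01}+q_{11}X)$$

are negative for all $X,Y>0$, so the coefficients are non-negative. This is (8).

*Case $\kappa\neq0$.* From (7) we get $b'''=(\kappa b'+m)b''$, so $b''=\frac\kappa2b'^2+mb'+\nu$ for a constant $\nu$. The usual substitution for a Riccati equation, $w=e^{-\kappa b/2}$, gives

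$$w''=mw'-\tfrac12\kappa\nu\, w .$$

The function $w$ is positive on $\mathbb R$, and by $(*)$ it is not a multiple of a single exponential. This excludes non-real and repeated characteristic roots. So $w$ is a combination, with positive coefficients, of two distinct real exponentials $e^{r_0u}$ and $e^{r_1u}$. Then $\log w$ is convex, and $(*)$ gives $\kappa>0$. In the same way, $e^{-\kappa d/2}$ is a combination of $e^{s_0v}$ and $e^{s_1v}$, with $s_0\ne s_1$ real.

By the first expression for $L$ in (4),

$$e^{-\kappa L/2}=\varphi_0(t)e^{r_0z}+\varphi_1(t)e^{r_1z},\qquad\varphi_0,\varphi_1>0 .$$

By the second, this is a combination of $e^{s_0t}$ and $e^{s_1t}$ for each fixed $z$. Taking $z=0$ and $z=1$ and solving the two linear equations, we find $\varphi_j=q_{0j}e^{s_0t}+q_{1j}e^{s_1t}$. Positivity of $\varphi_j$ gives $q_{ij}\ge0$. With $\lambda=s_1-s_0$ and $\mu=r_1-r_0$, this says

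$$e^{-\kappa L/2}=e^{s_0t+r_0z}\,Q,$$

which is (9) with $\gamma=2/\kappa$. Here $\Delta\ne0$, since otherwise $Q$ would factor and $t$ and $z$ would be independent.

*The mechanisms and the converse.* Let $p$ be any probability density of the form (8) or (9). Then $S>0$, and in (9) also $R>0$, because $\Delta\neq0$. Define $h$ by (10) or (11) and put $u=z-h(t)$, so that $U=SY$ or $U=SY/R$, respectively. The identities

$$X^\alpha Y^\beta e^{-Q}=X^\alpha e^{-R}S^{-\beta}\cdot U^\beta e^{-U},$$

$$X^\alpha Y^\beta Q^{-\gamma}=X^\alpha R^{\beta-\gamma}S^{-\beta}\cdot U^\beta(1+U)^{-\gamma}$$

show that $t$ and $u$ are independent, with the stated densities. Any $h$ satisfying (3) differs by a constant from the conditional median of $z$ given $t$, so this $h$ is unique up to a constant. It is non-constant, so $t$ and $z$ are dependent.

Both families are preserved by exchanging $t$ and $z$, which gives the reverse model. For a correlated Gaussian density, the two linear regressions give the two models. ∎

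**Proof of Theorem 5:** We go through the cases of Lemma 4. If $p$ is Gaussian, its conditional medians are linear. Hence so are $h$ and $k$, and Situation I holds. In the other cases, note that the two ends of the $t$-axis correspond to $X\to0$ and $X\to\infty$.

*Form (8).* By (10), $p_u$ is log-mix-lin-exp, and its integrability gives $\beta>0$. Moreover,

$$h'=-\frac{\lambda q_{11}X}{\mu S},\qquad k'=-\frac{\mu q_{11}Y}{\lambda(q_{10}+q_{11}Y)},\qquad a=\alpha\lambda t-q_{10}X-\beta\log S+\text{const}.$$

Thus $h$ is flattening if $q_{01}>0$, and $k$ is flattening if $q_{10}>0$.

- If $q_{01}=0$, then $h$ and $\log S$ are linear in $t$. By $(*)$ we have $q_{10}>0$, and $p_t$ is log-mix-lin-exp. This is Situation II.
- Let $q_{01},q_{10}>0$. As $X\to0$, we have $p_t\sim CX^\alpha$ with $C>0$, and $a'\to\alpha\lambda$. Integrability gives $\alpha\ne0$, so $p_t$ is one-sided asymptotically exponential. If it were log-mix-lin-exp, then $-a''/(\lambda^2X)$ would be a multiple of a power of $X$. But this function equals $q_{10}+\beta q_{01}q_{11}/S^2$, which is bounded and non-constant on $X>0$. This is Situation III.
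- If $q_{10}=0<q_{01}$, then $p_t$ is a generalized mixture of two exponentials. This is Situation IV.

*Form (9).* By (11), $p_u$ is a generalized mixture of two exponentials, and

$$h'=-\frac{\lambda\Delta X}{\mu RS}\neq0,\qquad a=\alpha\lambda t+(\beta-\gamma)\log R-\beta\log S+\text{const}.$$

By $(*)$, $R$ and $S$ are not both monomials in $X$. So $RS$ has a non-zero constant term or a non-zero $X^2$ term, and $h'\to0$ as $X\to0$ or as $X\to\infty$. Thus $h$ is flattening.

At each end, the dominant terms of $R$ and $S$ give $p_t\sim CX^\rho$ and $a'\to\rho\lambda$, for some $C>0$ and real $\rho$ depending on the end. Integrability gives $\rho\ne0$. So $p_t$ is two-sided asymptotically exponential, and Situation V holds. ∎
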